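\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\Lloc}{L^{2,\mathrm{loc}}}
\newcommand{\Lbmo}{L^{2,\mathrm{BMO}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Competitive portfolio selection against a power mean in a non-Markovian financial market: Sharp thresholds for existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ agents with CRRA utilities in a complete market with bounded random coefficients. The agents may hold different beliefs. Each compares her terminal wealth with the power mean of order $p$ of all terminal wealths. For the geometric mean ($p=0$) and common beliefs, Wang, Xu and Zhang constructed a Nash equilibrium and asked about its uniqueness. We prove that an equilibrium exists for all parameters if and only if $p\geq0$, and for all parameters with competition weights below one if and only if $p\geq-1$. We then find the largest bound on the competition weights that guarantees uniqueness for all markets, populations and beliefs. It equals $1$ for $p=0$, $1/2$ for $0<p<1$, $3/4$ for the arithmetic mean $p=1$, and $(1-p/2)^+$ for $p>1$. Under common beliefs, uniqueness can still fail for every $p>0$. In that case, for $p\geq0$, it holds in all large populations with comparable wealths and risk tolerances exactly when $p\in\{0,1\}$. We also show that the equilibrium of Wang, Xu and Zhang is unique in their admissible set.
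\end{abstract}

\end{frontmatter}

\section{Introduction}

In Merton's portfolio problem \cite{Merton}, an investor cares only about her own wealth. Once she also cares about the wealth of her peers, the problem becomes a stochastic differential game. Espinosa and Touzi \cite{ET} studied a game in which the peers' average is subtracted from the investor's wealth. Lacker and Zariphopoulou \cite{LZ} solved log-normal models of this kind, as well as a multiplicative game with constant relative risk aversion (CRRA). In the latter, agent $j$ draws utility from $X_jM^{-\theta_j}$, where $M$ is the geometric mean of the terminal wealths and $\theta_j\in[0,1]$ is her competition weight.

Wang, Xu and Zhang \cite{WXZ} considered both games with a random interest rate, appreciation rate and volatility. For exponential utility they classified the equilibria. For CRRA utility they obtained one equilibrium from quadratic backward stochastic differential equations (BSDEs) \cite[Theorem 4.4]{WXZ}, and left its uniqueness open. The closest other work is by Tanana \cite{Tanana}, who treats the geometric mean in complete semimartingale markets with zero interest rate. She proves existence and uniqueness for utilities close to CRRA, including CRRA itself, and for more general utilities when the weights are small. Fu and Zhou \cite{FZ} study mean field games with the geometric mean and random coefficients. General utilities for additive criteria appear in \cite{BG}, and mean field games with more general additive couplings in \cite{SZ}.

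The geometric mean is chosen for tractability; see \cite{LS}. It makes the optimality conditions linear in log-wealth. This is lost for the arithmetic mean, which is the wealth per head of the population, and for every other power mean.

In this paper, we extend \cite[Theorem 4.4]{WXZ} to power means of order $p$ and to heterogeneous beliefs, and we determine how far the extension goes. We keep the complete market with bounded coefficients of \cite{WXZ}. Equilibria are open-loop, with positive wealth and finite payoffs.

For $p\geq0$, Theorem \ref{th:exist} gives an equilibrium for all parameters and describes every equilibrium. When all weights are below one, Theorem \ref{th:general} gives existence for a general class of benchmarks that includes the power means with $p\geq-1$. Theorem \ref{th:nonexist} shows that both ranges of $p$ are exact, already for two agents with common beliefs in a Black--Scholes market.

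For $p\geq0$, Theorem \ref{th:threshold} shows that the equilibrium is unique whenever all weights are at most
\begin{equation}\label{eq:threshold}
\theta^*(p)\triangleq
\begin{cases}
1,&p=0,\\
1/2,&0<p<1,\\
3/4,&p=1,\\
(1-p/2)^+,&p>1.
\end{cases}
\end{equation}
None of these numbers can be increased; the examples that prove this use heterogeneous beliefs. Under common beliefs, Theorems \ref{th:two} and \ref{th:large} show that only the geometric mean always gives uniqueness, and that only the geometric and arithmetic means always give it in large populations with comparable wealths and risk tolerances. Theorem \ref{th:geometric} answers the uniqueness question of \cite{WXZ}.

Several tools are borrowed. The reduction to a finite-dimensional budget map in logarithmic coordinates follows Tanana \cite{Tanana}. Solving the optimality conditions through one aggregate is standard for aggregative games \cite{CH}. Counting equilibria by their indices goes back to Dierker \cite{Dierker}, and the use of set-valued integrals in existence proofs to Aumann \cite{Aumann} and Schmeidler \cite{Schmeidler}. The main new ingredients are the determinant estimate in Lemma \ref{lem:arith} and the examples that match the positive results.

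Section \ref{sec:form} sets up the game. Sections \ref{sec:exist} and \ref{sec:unique} treat existence and uniqueness. Section \ref{sec:common} deals with common beliefs, and Section \ref{sec:concl} lists what remains open.

\subsection*{Notation}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\CF,\BP)$, with augmented filtration $\{\CF_t\}_{0\leq t\leq T}$ and $\CF=\CF_T$. All processes are progressively measurable. On $\BR^n$, $|\cdot|$ is the maximum norm, $\one=(1,\dots,1)$, and $\exp$ and $\log$ act componentwise. We use the following spaces:
\begin{itemize}
\item $\Lloc$: the real processes $f$ with $\int_0^Tf^2\dd t<\infty$ a.s.;
\item $\Lbmo$: those for which $\BE[\int_\tau^Tf^2\dd t\,|\,\CF_\tau]$ is bounded uniformly over stopping times $\tau\leq T$;
\item $\mathcal L$: the random variables $\zeta+\int_0^T\nu\dd W$, with $\zeta$ a bounded random variable and $\nu$ a bounded process.
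\end{itemize}
Elements of $\mathcal L$ have exponential moments of all orders. If $f\in\Lbmo$, the stochastic exponential $\mathcal E(\int f\dd W)$ is a uniformly integrable martingale, and the associated change of measure leaves $\Lbmo$ unchanged \cite{Kazamaki}.

\section{Problem Formulation}\label{sec:form}

We describe the model, define equilibria, and derive their first-order conditions.

\subsection{The market, the benchmark and the preferences}

A \emph{market} consists of a bond with interest rate $r$ and a stock with appreciation rate $\mu$ and volatility $\sigma>0$, where $r$, $\mu$, $\sigma$ and $1/\sigma$ are bounded processes. Set $\rho\triangleq(\mu-r)/\sigma$ and
\[
H(t)\triangleq\exp\Big(-\int_0^t\big(r+\tfrac12\rho^2\big)\dd s-\int_0^t\rho\dd W\Big),\qquad H_T\triangleq H(T).
\]
Then $\log H_T\in\mathcal L$. There are $n\geq2$ agents. Agent $j$ invests a proportion $\pi_j\in\Lloc$ of her wealth in the stock, so that
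\[
\dd X_j=X_j\big[(r+\sigma\rho\pi_j)\dd t+\sigma\pi_j\dd W\big],\qquad X_j(0)=x_j>0.
\]
Her \emph{type} is the pair $(\delta_j,\theta_j)\in(0,\infty)\times[0,1]$ of her risk tolerance and competition weight. Her \emph{belief} is a probability density $L_j$ with $\log L_j\in\mathcal L$. This allows, for example, any bounded subjective appreciation rate. Beliefs are \emph{common} if $L_j=1$ for all $j$.

A \emph{benchmark} is a $C^1$ function $M:(0,\infty)^n\to(0,\infty)$ that is nondecreasing and homogeneous of degree one. Our main examples are the power means
\[
M_p(y)\triangleq\Big(\frac1n\sum_{k=1}^ny_k^p\Big)^{1/p}\quad(p\neq0),\qquad M_0(y)\triangleq\Big(\prod_{k=1}^ny_k\Big)^{1/n}.
\]
We always assume that $M$ is a power mean or that all $\theta_j<1$. Agent $j$ maximizes
\begin{equation}\label{eq:payoff}
J_j(\pi)\triangleq\BE\Big[L_j\,u\big(X_j(T)\,M(X(T))^{-\theta_j};\delta_j\big)\Big],\qquad
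u(y;\delta)\triangleq\begin{cases}\frac{y^{1-1/\delta}}{1-1/\delta},&\delta\neq1,\\ \log y,&\delta=1.\end{cases}
\end{equation}
An expectation is $-\infty$ if the negative part is not integrable. The CRRA game of \cite{WXZ} is the case of $M=M_0$ and common beliefs.

\subsection{Nash equilibria and attainable wealth}

\begin{definition}\label{def:NE}
A profile $\pi\in(\Lloc)^n$ is a Nash equilibrium if, for every $j$, $J_j(\pi)$ is finite and cannot be increased by replacing $\pi_j$ with another element of $\Lloc$.
\end{definition}

Since $HX_j=x_j\mathcal E(\int(\sigma\pi_j-\rho)\dd W)$, every strategy satisfies $\BE[H_TX_j(T)]\leq x_j$. Conversely, let $\xi_j$ be a random variable with $\BE[H_Te^{\xi_j}]=x_j$. By martingale representation, $Y_j(t)\triangleq\log\BE[H_Te^{\xi_j}|\CF_t]$ solves
\begin{equation}\label{eq:BSDE}
\dd Y_j=-\tfrac12Z_j^2\dd t+Z_j\dd W,\qquad Y_j(T)=\log H_T+\xi_j,
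\end{equation}
for some $Z_j\in\Lloc$, and the strategy
\begin{equation}\label{eq:strategy}
\pi_j=(\rho+Z_j)/\sigma
\end{equation}
yields $X_j(T)=e^{\xi_j}$. It is the only such strategy, because a supermartingale with constant expectation is a martingale.

\subsection{First-order conditions}

Put $m(\xi)\triangleq\log M(e^\xi)$ and $s_j\triangleq\partial m/\partial\xi_j$ for $\xi\in\BR^n$. Then $m(\xi+c\one)=m(\xi)+c$, so the \emph{shares} $s_j\geq0$ sum to one. Our standing assumption gives $\theta_js_j<1$. Define
\[
a_j\triangleq\theta_j+\frac{1-\theta_j}{\delta_j},\qquad
\alpha_j\triangleq\frac1{a_j\delta_j}=\frac1{1-\theta_j+\theta_j\delta_j},\qquad
\kappa_j\triangleq\frac{\theta_j}{a_j}=1-(1-\theta_j)\alpha_j\in[0,1],
\]
and
\[
F_j(\xi)\triangleq m(\xi)+\alpha_j\big(\xi_j-m(\xi)\big)-\frac1{a_j}\log\big(1-\theta_js_j(\xi)\big),\qquad
h_j\triangleq\frac1{a_j}\log\frac{L_j}{H_T}\in\mathcal L.
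\]
Let $U_j$ be the integrand in \eqref{eq:payoff}, viewed as a random function of $X_j(T)$ with the other wealths fixed. Differentiation gives, at $X(T)=e^\xi$,
\begin{equation}\label{eq:marginal}
U_j'(e^{\xi_j})=L_j\,e^{-a_jF_j(\xi)}.
\end{equation}

\begin{lemma}\label{lem:FOC}
\begin{enumerate}[(i)]
\item At every Nash equilibrium, $\xi=\log X(T)$ satisfies, for some $l\in\BR^n$,
\begin{equation}\label{eq:FOC}
F(\xi)=l+h\quad\text{a.s.},\qquad\BE[H_Te^{\xi}]=x.
\end{equation}
\item Suppose that each $F_j$ is nondecreasing in $\xi_j$. If a random vector $\xi$ with exponential moments of all orders satisfies \eqref{eq:FOC}, then \eqref{eq:strategy} is a Nash equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $j$ and write $V=X_j(T)$. As $U_j$ is strictly increasing and $J_j$ is finite, we have $\BE[H_TV]=x_j$. Otherwise a larger multiple of $V$ would be attainable and better.

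Let $R(y)=yM^{-\theta_j}$ be the relative wealth as a function of own wealth $y$. Its elasticity is $1-\theta_js_j\in(0,1]$. Hence, for $y\in[V/2,2V]$,
\[
0<yU_j'(y)\leq 2^{|1-1/\delta_j|}L_jR(V)^{1-1/\delta_j},
\]
and the right-hand side is integrable. Let $\varphi$ be bounded with $\BE[H_TV\varphi]=0$. Then $V(1+\varepsilon\varphi)$ is attainable for small $|\varepsilon|$. Differentiating at $\varepsilon=0$ under the expectation gives $\BE[VU_j'(V)\varphi]=0$. Since $\varphi$ is arbitrary, $U_j'(V)$ is a positive constant multiple of $H_T$. Write the constant as $e^{-a_jl_j}$ and use \eqref{eq:marginal}.

(ii) The payoffs are finite because $|m(\xi)-m(0)|\leq|\xi|$. By \eqref{eq:marginal}, $U_j$ is concave. So any attainable wealth $V$ satisfies
$U_j(V)\leq U_j(e^{\xi_j})+e^{-a_jl_j}H_T(V-e^{\xi_j})$. Take expectations.
\end{proof}

For $M=M_p$, put $w_j\triangleq\xi_j-m(\xi)$. Then $s_j=e^{pw_j}/n$ and
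\begin{equation}\label{eq:g}
F_j=m+g_j(w_j),\qquad g_j(w)\triangleq\alpha_jw-\frac1{a_j}\log\Big(1-\frac{\theta_j}ne^{pw}\Big),\qquad
g_j'(w_j)=\alpha_j+\frac{p\kappa_js_j}{1-\theta_js_j}.
\end{equation}

\section{Existence of Nash equilibria}\label{sec:exist}

We first solve the equation $F(\xi)=z$ and then meet the budget constraints. After that we show that the resulting ranges of $p$ are exact. Let $K\triangleq1+2\max_j\alpha_j^{-1}$. By Brouwer's theorem, a continuous map of $\BR^n$ at bounded distance from the identity is onto.

\begin{lemma}\label{lem:static}
\begin{enumerate}[(i)]
\item Let $M=M_p$ with $p\geq0$. Then $F$ is a diffeomorphism of $\BR^n$. Its inverse $\Xi$ is $K$-Lipschitz, $\det D\Xi>0$, and
\begin{equation}\label{eq:DXi}
\frac{\partial\Xi_j}{\partial z_k}=b_j1_{\{j=k\}}+(1-b_j)q_k,\qquad
b_j\triangleq\Big(\alpha_j+\frac{p\kappa_js_j}{1-\theta_js_j}\Big)^{-1},\qquad
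q_k\triangleq\frac{s_kb_k}{\sum_is_ib_i},
\end{equation}
with the shares evaluated at $\Xi(z)$.
\item For any benchmark, the map $F^0_j(\xi)\triangleq m(\xi)+\alpha_j(\xi_j-m(\xi))$ is a bijection of $\BR^n$ with a $K$-Lipschitz inverse $\Xi^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $g_j$ is an increasing diffeomorphism from the interval $\{w:\theta_je^{pw}<n\}$, which contains $0$, onto $\BR$. The equation $F(\xi)=z$ says that $\xi=c\one+w$, where $w_j=g_j^{-1}(z_j-c)$ and $m(w)=0$. The function $c\mapsto m(w)$ has derivative $-\sum_js_jb_j<0$. All $w_j$ are positive for very negative $c$, and all are negative for large $c$. Hence there is exactly one root $c$, and it is a $C^1$ function of $z$.

From $\dd w_j=b_j(\dd z_j-\dd c)$ and $\sum_js_j\dd w_j=0$ we get $\dd c=\sum_kq_k\dd z_k$, which gives \eqref{eq:DXi}. The absolute row sums of $D\Xi$ are at most $b_j+|1-b_j|\leq K$. The determinant formula for a rank-one perturbation gives
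\[
\det D\Xi=\Big(1+\sum_j\frac{q_j(1-b_j)}{b_j}\Big)\prod_jb_j=\frac{\prod_jb_j}{\sum_js_jb_j}>0.
\]

(ii) Repeat the argument with $g_j(w)=\alpha_jw$. The root exists because the derivative $-\sum_js_j/\alpha_j$ is bounded away from zero.
\end{proof}

For $p\geq0$, define the \emph{budget map} $B:\BR^n\to\BR^n$ by
\[
B(l)\triangleq\log\BE\big[H_Te^{\Xi(l+h)}\big].
\]
Since $|\Xi(l+h)-\Xi(l)|\leq K|h|$, we have
\begin{equation}\label{eq:bounded}
|B(l)-\Xi(l)|\leq C_0\triangleq\max_\pm\big|\log\BE[H_Te^{\pm K|h|}]\big|\qquad\text{for all }l.
\end{equation}

\begin{theorem}[Nash equilibria for $p\geq0$]\label{th:exist}
Let $M=M_p$ with $p\geq0$. For every market and all types, beliefs and initial wealths, there is a Nash equilibrium. The equilibria correspond one-to-one to the solutions of $B(l)=\log x$, through $\log X(T)=\Xi(l+h)$. Their strategies are given by \eqref{eq:BSDE}--\eqref{eq:strategy} and belong to $\Lbmo$.
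\end{theorem}

\begin{proof}
We have $\partial F_j/\partial\xi_j=s_j+(1-s_j)g_j'>0$, and $\Xi(l+h)$ has all exponential moments. So Lemmas \ref{lem:FOC} and \ref{lem:static} give the correspondence. By \eqref{eq:bounded}, $B\circ F$ is at bounded distance from the identity, so $B$ is onto. Lemma \ref{lem:BMO} shows that $Z_j\in\Lbmo$.
\end{proof}

For other benchmarks $F$ need not be injective, and we use the following theorem of Aumann \cite{Aumann}; see also \cite[Section D.II.4]{Hildenbrand}. On a complete atomless probability space, let $\Gamma(y,\omega)\subset\BR^n$ be nonempty compact sets, with $y$ in a compact subset of $\BR^n$. Suppose that they are bounded by one integrable random variable, that each $\Gamma(y,\cdot)$ has measurable graph, and that each $\Gamma(\cdot,\omega)$ has closed graph. Then the set of expectations of measurable selections of $\Gamma(y,\cdot)$ is nonempty, convex and compact, and has closed graph in $y$.

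\begin{theorem}[Nash equilibria for general benchmarks]\label{th:general}
Suppose that, for every $j$, $\theta_j<1$ and $y_jM(y)^{-\theta_j}$ is concave in $y_j$. Then there is a Nash equilibrium with strategies in $\Lbmo$. The concavity condition holds for $M=M_p$ with $p\geq-1$.
\end{theorem}

\begin{proof}
Since all $\theta_j<1$, we have $|F-F^0|\leq c$ for a constant $c$. Thus $F\circ\Xi^0$ is at bounded distance from the identity, and $F$ is onto. For $y\in\BR^n$, every solution of $F(\xi)=F^0(y)+h$ satisfies
\begin{equation}\label{eq:near}
\big|\xi-\Xi^0(F^0(y)+h)\big|\leq Kc,\qquad|\xi-y|\leq K(c+|h|).
\end{equation}
So Aumann's theorem applies to $\Gamma(y,\cdot)=\{H_Te^\xi:F(\xi)=F^0(y)+h\}$ on compact sets of $y$. Let $\mathcal B(y)$ be the set of expectations. By \eqref{eq:near}, there is a constant $C_1$ with $|\log v-y|\leq C_1$ for all $y$ and all $v\in\mathcal B(y)$.

On the cube $\{y:|y-\log x|\leq C_1+1\}$, consider the correspondence
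\[
y\mapsto\big\{\big(y_j+\varepsilon(1-v_j/x_j)\big)_{j}:v\in\mathcal B(y)\big\},
\]
where $\varepsilon>0$ is so small that no coordinate moves by more than one. If $y_j-\log x_j\geq C_1$, then $v_j\geq x_j$. If $y_j-\log x_j\leq-C_1$, then $v_j\leq x_j$. Hence the cube is mapped into itself, and Kakutani's theorem gives $y$ with $x\in\mathcal B(y)$.

The corresponding selection $\xi$ satisfies \eqref{eq:FOC}, and it has all exponential moments by \eqref{eq:near}. The concavity assumption makes $U_j$ concave, so $F_j$ is nondecreasing in $\xi_j$. Lemma \ref{lem:FOC}(ii) gives an equilibrium. Its strategies lie in $\Lbmo$ by \eqref{eq:near} and Lemma \ref{lem:BMO}.

Finally, let $M=M_p$. The derivative of $y_jM^{-\theta_j}$ in $y_j$ is $M^{-\theta_j}(1-\theta_js_j)$. Its elasticity in $y_j$ is
\[
-\theta_js_j\Big(1+p\,\frac{1-s_j}{1-\theta_js_j}\Big),
\]
which is nonpositive for $p\geq-1$.
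\end{proof}

\begin{theorem}[Non-existence]\label{th:nonexist}
Let $r,\mu,\sigma$ be constants with $\rho\neq0$. Let $n=2$, $M=M_p$, and let beliefs be common.
\begin{enumerate}[(i)]
\item For every $p<0$ there are types, with $\theta_1=1$, for which no Nash equilibrium exists.
\item For every $p<-1$ there are types, with $\theta_1,\theta_2<1$, for which no Nash equilibrium exists.
\end{enumerate}
In both cases this holds for all initial wealths.
\end{theorem}

\begin{proof}
The shares, and the difference $\Psi\triangleq F_2-F_1=g_2(w_2)-g_1(w_1)$, depend only on $y\triangleq\xi_2-\xi_1$. At an equilibrium, Lemma \ref{lem:FOC}(i) gives
\begin{equation}\label{eq:Psi}
\Psi(y)=l_2-l_1+(a_1^{-1}-a_2^{-1})\log H_T.
\end{equation}
If $a_1\neq a_2$, the right-hand side is a nondegenerate Gaussian variable.

(i) Take $\theta_1=1$, $\theta_2=1/2$, any $\delta_1$, and $\delta_2>1$ so large that $\alpha_2\leq|p|$. Then $a_2<a_1=1$. Using $w_j=p^{-1}\log(2s_j)$ and $1-s_1=s_2$, we find
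\[
\Psi=\Big(1-\frac{\alpha_2}{|p|}\Big)\log s_2+\frac{\alpha_1}{|p|}\log(2s_1)-\frac{\alpha_2}{|p|}\log2-\frac1{a_2}\log\Big(1-\frac{s_2}2\Big).
\]
This is bounded above, which contradicts \eqref{eq:Psi}.

(ii) Fix $\theta_2<1$ with $1/(1-\theta_2)>|p|$. As $\delta_2\to0$, we have $\alpha_2\to1/(1-\theta_2)$ and $\kappa_2\to0$. So we can fix $\delta_2<1$ with $g_2'(w_2)>|p|$ for all $y$. By \eqref{eq:g}, $s_2g_1'\geq-|p|s_1$. Therefore $\Psi'=s_1g_2'+s_2g_1'>0$.

Next, $\partial F_1/\partial\xi_1=s_1+s_2g_1'$ is a function of $y$, and at $y=0$ it equals $\frac12\big(1+\alpha_1+\frac{p\kappa_1}{2-\theta_1}\big)$. This tends to $(1+p)/2<0$ as $\delta_1\to\infty$ and $\theta_1\to1$. Fix $\delta_1>1$, $\theta_1<1$ and $\eta>0$ such that $\partial F_1/\partial\xi_1<0$ for $|y|<2\eta$. Note that $a_1<1<a_2$.

Suppose there is an equilibrium, and put $V=X_1(T)$. Since $\Psi$ is strictly increasing, \eqref{eq:Psi} shows that the event $\{|y|<\eta\}$ has positive probability. On this event, $U_1$ is strictly convex on $[e^{-\eta}V,e^\eta V]$ by \eqref{eq:marginal}. The space is atomless, so there is a nonzero $\varphi$, vanishing outside this event, with $|\log(1+\varphi)|<\eta$ and $\BE[H_TV\varphi]=0$. Then $V(1+\varphi)$ is attainable, and
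\[
\BE\big[U_1(V(1+\varphi))\big]>\BE[U_1(V)]+e^{-a_1l_1}\BE[H_TV\varphi]=\BE[U_1(V)].
\]
This is a contradiction.
\end{proof}

\section{Uniqueness of Nash equilibria}\label{sec:unique}

From now on $M=M_p$ with $p\geq0$. We begin with $p=0$. For $p>0$ we reduce uniqueness to the sign of a determinant and then establish \eqref{eq:threshold}.

\subsection{The geometric mean}

In \cite{WXZ}, profiles and deviations are restricted to a set $\mathscr A_2$. An equilibrium in that sense is not automatically an equilibrium in the sense of Definition \ref{def:NE}. To recall $\mathscr A_2$, put
\[
\beta_k\triangleq\Big(1-\frac{\theta_k}n\Big)\Big(1-\frac1{\delta_k}\Big)<1,\qquad
\gamma_k\triangleq-\theta_k\Big(1-\frac1{\delta_k}\Big),\qquad
\widehat X_k\triangleq\prod_{i\neq k}X_i^{1/n}.
\]
A profile $\pi\in(\Lbmo)^n$ lies in $\mathscr A_2$ if, for every $k$, there is a bounded It\^o process $P_k$, with $P_k(T)=0$ and $\mathrm dW$-integrand in $\Lbmo$, such that:
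\begin{enumerate}[(a)]
\item $(H^{-\beta_k}\widehat X_k^{\gamma_k}e^{P_k})^{1/(1-\beta_k)}$ is a local martingale;
\item $X_k^{\beta_k}\widehat X_k^{\gamma_k}e^{P_k}$ is uniformly integrable along every sequence of stopping times increasing to $T$.
\end{enumerate}
This is \cite[Definition 2.4]{WXZ}: by It\^o's formula, (a) is the quadratic BSDE required there.

\begin{theorem}[Uniqueness for the geometric mean]\label{th:geometric}
For $p=0$ there is exactly one Nash equilibrium. Under common beliefs it satisfies
\begin{equation}\label{eq:geo}
X_j(T)=\frac{x_jH_T^{-c_j}}{\BE[H_T^{1-c_j}]},\qquad
c_j\triangleq\delta_j+\theta_j(1-\delta_j)\frac{\sum_k\delta_k}{\sum_k(1-\theta_k+\theta_k\delta_k)},
\end{equation}
and every Nash equilibrium in $\mathscr A_2$ in the sense of \cite{WXZ} coincides with it.
\end{theorem}

\begin{proof}
Here $s_j=1/n$ and $b_j=a_j\delta_j$ are constant. So $\Xi$ is affine, $B-\Xi$ is constant, and $B$ is a bijection. Inserting $h_j=-a_j^{-1}\log H_T$ and using \eqref{eq:DXi} gives \eqref{eq:geo}.

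Let $\pi$ be an equilibrium in $\mathscr A_2$. Its payoffs are finite, by (b) if $\delta_j\neq1$ and by $\pi\in(\Lbmo)^n$ if $\delta_j=1$. Each $HX_j$ is a martingale, so the budgets bind. It remains to show that the perturbations $X_j(T)(1+\varepsilon\varphi)$ in the proof of Lemma \ref{lem:FOC}(i) stay in $\mathscr A_2$. That proof then gives \eqref{eq:FOC}, whose solution is unique.

We use the following fact. Let $\BQ$ have density $\mathcal E(\int f\dd W)$ with $f\in\Lbmo$, and let $N$ be a positive $\BQ$-martingale with $N$ and $1/N$ bounded. Then the $\mathrm dW$-integrand of $\log N$ is in $\Lbmo$. Indeed, bounded martingales are BMO martingales, and $\Lbmo$ is the same under $\BP$ and $\BQ$.

The perturbed wealth process is $X_jN$, where $N(t)=\BE^{\BQ}[1+\varepsilon\varphi\,|\,\CF_t]$ and $\BQ$ has density process $HX_j/x_j$. So the perturbed strategy is in $\Lbmo$. Keep $P_j$ unchanged. For $k\neq j$, the process in (a) is a constant multiple of the stochastic exponential of a BMO martingale, and so defines a measure $\BQ_k$. Replace $P_k$ by
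\[
P_k+(1-\beta_k)\log N_k-\gamma_k\log N,\qquad
N_k(t)\triangleq\BE^{\BQ_k}\big[N(T)^{\gamma_k/(1-\beta_k)}\,\big|\,\CF_t\big].
\]
This process is bounded, vanishes at $T$, and has integrand in $\Lbmo$. The process in (a) is multiplied by $N_k$, so it remains a martingale. The processes in (b) are multiplied by bounded factors. Hence the perturbed profile is in $\mathscr A_2$.
\end{proof}

\begin{remark}
For zero interest rate and common beliefs, \eqref{eq:geo} and uniqueness under unrestricted deviations are due to Tanana \cite[Section 4.1]{Tanana}. The last assertion of Theorem \ref{th:geometric} shows that the equilibrium of \cite[Theorem 4.4]{WXZ} is unique in all of $\mathscr A_2$. This answers the question in \cite[Section 5]{WXZ}.
\end{remark}

\subsection{The Jacobian of the budget map}

For fixed $l$, put $\xi=\Xi(l+h)$, and let $\BE^j$ be the expectation under the probability with density proportional to $H_Te^{\xi_j}$. By dominated convergence, $B$ is $C^1$ and
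\begin{equation}\label{eq:DB}
DB(l)_{jk}=\BE^j\big[b_j1_{\{j=k\}}+(1-b_j)q_k\big],
\end{equation}
where $s$, $b$ and $q$ are evaluated at $\xi$.

\begin{lemma}\label{lem:index}
\begin{enumerate}[(i)]
\item If $\det DB(l)>0$ at every solution of $B(l)=\log x$, the Nash equilibrium is unique.
\item If $\det DB(l)<0$ for some $l$, then every neighborhood of $e^{B(l)}$ contains a nonempty open set of initial wealths with at least three Nash equilibria.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:bounded}, $B\circ F$ is proper and has Brouwer degree one. Since $\det DF>0$, the signs of $\det DB$ over the finitely many preimages of a regular value of $B$ sum to one. This proves (i).

In (ii), $B$ maps a small neighborhood of $l$, on which $\det DB<0$, onto an open set. By Sard's theorem this set contains a regular value. That value has a preimage of negative sign, hence at least two of positive sign. The three preimages persist for nearby values by the inverse function theorem.
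\end{proof}

For the arithmetic mean, the shares $s_j$ are proportional to the wealths $e^{\xi_j}$ that define $\BE^j$. This produces a cancellation.

\begin{lemma}\label{lem:arith}
Let $p=1$, fix $l$, and put $\chi_j\triangleq\kappa_js_j/(1-\theta_js_j)$. If there are constants $d_j$ with
\begin{equation}\label{eq:four}
\BE^j\Big[\frac{(\chi_j-d_j)^2}{\alpha_j+\chi_j}\Big]<4,\qquad1\leq j\leq n,
\end{equation}
then $\det DB(l)>0$.
\end{lemma}

\begin{proof}
Note that $b_j=1/(\alpha_j+\chi_j)$ and that \eqref{eq:four} implies $\BE^j[\chi_j]<\infty$. We first show that $DB(l)$ is invertible. Let $DB(l)c=0$, and define the bounded quantities
\[
\Delta\triangleq\sum_kq_kc_k,\qquad v_j\triangleq b_j(c_j-\Delta),\qquad\bar v_j\triangleq\BE^j[v_j],\qquad z_j\triangleq v_j-\bar v_j.
\]
The definition of $q$ gives $\sum_js_jv_j=0$, and \eqref{eq:DB} gives $\BE^j[\Delta]=-\bar v_j$. Multiply the identity $c_j=\Delta+(\alpha_j+\chi_j)v_j$ by $z_j$ and apply $\BE^j$. Since $\BE^j[z_j]=0$,
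\begin{equation}\label{eq:energy}
0=\BE^j[\Delta v_j]+I_j,\qquad I_j\triangleq\bar v_j^2+\BE^j\big[(\alpha_j+\chi_j)z_j^2+\bar v_j(\chi_j-d_j)z_j\big].
\end{equation}
Because $p=1$, we have $e^{\xi_j}=ne^{m}s_j$. Hence
\[
\sum_je^{B_j(l)}\BE^j[\Delta v_j]=\BE\Big[nH_Te^m\Delta\sum_js_jv_j\Big]=0,
\]
and so $\sum_je^{B_j(l)}I_j=0$. Completing the square gives
\[
I_j\geq\bar v_j^2\Big(1-\frac14\BE^j\Big[\frac{(\chi_j-d_j)^2}{\alpha_j+\chi_j}\Big]\Big).
\]
By \eqref{eq:four}, all $I_j$ and all $\bar v_j$ vanish. The definition of $I_j$ then gives $z_j=0$. Thus $v_j=0$, and $c_j=\Delta=\BE^j[\Delta]=0$.

Now keep $s$ and the expectations $\BE^j$ fixed. The argument applies to the matrix \eqref{eq:DB} formed from any constants $\alpha_j>0$ and random variables $\chi_j\geq0$ that satisfy \eqref{eq:four}. Replace $(\chi_j,d_j)$ by $(\lambda\chi_j,\lambda d_j)$ and let $\lambda$ decrease from $1$ to $0$. Condition \eqref{eq:four} persists, since $\lambda^2(\alpha_j+\chi_j)\leq\alpha_j+\lambda\chi_j$. Then move every $\alpha_j$ to $1$. By bounded convergence this is a continuous path of invertible matrices. It ends at $b_j\equiv1$, where the matrix is the identity.
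\end{proof}

To construct examples for $p>0$, we work with finitely many states. A \emph{configuration} consists of types $(\delta_j,\theta_j)$, weights $Q_i>0$ indexed by a finite set of states, and a nonnegative matrix $S=(S_{ij})$ with unit row sums and no zero column. We require that $S$ is strictly positive or that all $\theta_j<1$. Let $b_{ij}$ and $q_{ik}$ be the quantities in \eqref{eq:DXi} for the shares in row $i$, and set
\begin{equation}\label{eq:G}
G_{jk}\triangleq\frac{\sum_iQ_iS_{ij}^{1/p}\big[b_{ij}1_{\{j=k\}}+(1-b_{ij})q_{ik}\big]}{\sum_iQ_iS_{ij}^{1/p}}.
\end{equation}

\begin{lemma}\label{lem:real}
\begin{enumerate}[(i)]
\item For any finite probability vector $(P_i)$ and any numbers $H_i>0$, there are a partition $(A_i)$ of $\Omega$ and a market with $\rho\not\equiv0$ such that $\BP(A_i)=P_i$ and $H_T=H_i$ on $A_i$.
\item Let $p>0$, and suppose that a configuration has $\det G<0$. Then there are a market and beliefs for which the game with these types has at least three Nash equilibria, for a nonempty open set of initial wealths. If $n=2$ and $a_1\neq a_2$, the beliefs can be taken common.
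\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $A_i\in\CF_{T/2}$ and let $\tau=\inf\{t:|W(t)|=1\}\wedge\frac T2$. Take $\sigma=1$, $\rho=1_{[0,\tau]}$ and $\mu=r+\rho$. Let $r=0$ up to time $T/2$, and afterwards let
$r=-\frac2T\big(\log H_i+W(\tau)+\frac\tau2\big)$ on $A_i$.

(ii) By continuity of $G$ we may assume that $S$ is strictly positive. Put $w_{ij}=p^{-1}\log(nS_{ij})$. Take $H_i=1$ and $P_i$ proportional to $Q_i$. Let $L_j=\exp(a_jg_j(w_{ij})-a_jl_j)$ on $A_i$, with $l_j$ chosen so that $\BE[L_j]=1$. By \eqref{eq:g}, $\Xi_j(l+h)=w_{ij}$ on $A_i$. So $DB(l)=G$, and Lemma \ref{lem:index}(ii) applies.

If $n=2$ and $a_1\neq a_2$, solve instead the two linear equations $m_i+g_j(w_{ij})=-a_j^{-1}\log H_i$, $j=1,2$, for $(m_i,\log H_i)$. Take $P_i$ proportional to $Q_ie^{-m_i}/H_i$. With common beliefs, $\Xi_j(h)=m_i+w_{ij}$ on $A_i$, and $DB(0)=G$.
\end{proof}

\subsection{The uniqueness threshold}

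\begin{theorem}[Sharp threshold for uniqueness]\label{th:threshold}
Let $p\geq0$, and let $\theta^*(p)$ be given by \eqref{eq:threshold}.
\begin{enumerate}[(i)]
\item If $\theta_j\leq\theta^*(p)$ for all $j$, there is exactly one Nash equilibrium, whatever the market, the number of agents, and their risk tolerances, beliefs and initial wealths. For $p=1$ it is enough that
\begin{equation}\label{eq:cond}
\theta_j<1\quad\text{and}\quad(1-\theta_j)^{-1/2}\leq2+(1-\theta_j+\theta_j\delta_j)^{-1/2},\qquad1\leq j\leq n.
\end{equation}
\item If $\theta^*(p)<\theta<1$, there are $n$, $\delta$, a market and beliefs such that the game among $n$ agents of type $(\delta,\theta)$ has at least three Nash equilibria, for a nonempty open set of initial wealths.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The case $p=0$ is Theorem \ref{th:geometric}. For $p>0$ we show that $\det DB>0$ everywhere and apply Lemma \ref{lem:index}(i). We use the identity $\alpha_j+\kappa_j/(1-\theta_j)=1/(1-\theta_j)$.

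Let $p\neq1$. If $\theta_j=0$, then $b_j=1$. If $0<\theta_j\leq\theta^*(p)$, then
\[
\frac1{b_j}<\alpha_j+\frac{p\kappa_j}{1-\theta_j}\leq\frac{\max(1,p)}{1-\theta_j}\leq2.
\]
In both cases $|1-b_j|<b_j$. By \eqref{eq:DB}, $DB$ is the diagonal matrix with entries $\BE^j[b_j]$, plus a matrix whose $j$th absolute row sum is smaller than $\BE^j[b_j]$. Hence $\det DB>0$.

Let $p=1$ and assume \eqref{eq:cond}, which holds when all $\theta_j\leq3/4$. If $\theta_j=0$, then $\chi_j=0$ and we take $d_j=0$. Otherwise
\[
0<\chi_j<\frac1{1-\theta_j}-\alpha_j\leq4+4\sqrt{\alpha_j}.
\]
With $d_j=2\sqrt{\alpha_j}$ we get $(\chi_j-d_j)^2-4(\alpha_j+\chi_j)=\chi_j(\chi_j-4-4\sqrt{\alpha_j})<0$. So Lemma \ref{lem:arith} applies.

(ii) By Lemma \ref{lem:real}, it suffices to find a configuration with $\det G<0$. All agents have the same type, so we drop the index from $\alpha$ and $\kappa$. Since $\theta>0$, we have $\alpha\to0$ and $\kappa\to1$ as $\delta\to\infty$.

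In the first two cases there are two camps of $N$ agents each, and one state per agent. Let $A_{ij}=1$ if $i$ and $j$ lie in different camps, and $A_{ij}=0$ otherwise. For $0<\eta<1/N$, take
\begin{equation}\label{eq:camps}
Q_i=1,\qquad S=(1-N\eta)I+\eta A.
\end{equation}
The matrix $A$ has the simple eigenvalues $N$ and $-N$, and the eigenvalue $0$ with multiplicity $2N-2$. By \eqref{eq:G}, $G$ is a polynomial in $A$.

\emph{Case $0<p<1$.} Since $\theta>1/2$, we can fix $\delta$ so small that $b\triangleq1/\alpha<1/2$. Choose $\eta$ by $1-N\eta=1/\log N$ and let $N\to\infty$. All shares tend to zero, so $b_{ij}\to b$ uniformly, and $\sum_k|q_{ik}-A_{ik}/N|\to0$. In row $j$ of \eqref{eq:G}, state $j$ has weight $(\log N)^{-1/p}$. The other states have total weight at most $N^{1-1/p}$, which is negligible in comparison. Therefore
\[
G-\big(bI+(1-b)A/N\big)\to0
\]
in the operator norm of $|\cdot|$. The eigenvalues of $G$ on the eigenspaces of $N$, $-N$ and $0$ thus tend to $1$, $2b-1<0$ and $b>0$. So $\det G<0$ for large $N$.

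\emph{Case $p=1$.} Fix $N$ and put $\varepsilon=1-\theta$. Let first $\delta\to\infty$ and then $\eta\to0$. In the first limit, $S_{ij}b_{ij}\to1-\theta S_{ij}$ whenever $S_{ij}>0$. After both limits, $S\to I$ and $(S_{ij}b_{ij})\to C\triangleq\varepsilon I+A$. The columns of $S$ sum to one, so
\[
G\to(\varepsilon+N)I+\frac{(I-C)C}{\varepsilon+N}.
\]
On the eigenspaces of $N$, $-N$ and $0$, this matrix has the eigenvalues
\[
1,\qquad\frac{4\varepsilon N+\varepsilon-N}{\varepsilon+N},\qquad\varepsilon+N+\frac{\varepsilon(1-\varepsilon)}{\varepsilon+N}.
\]
Its determinant is negative exactly when
\begin{equation}\label{eq:N}
\theta>\frac{3N+1}{4N+1}.
\end{equation}
Since $\theta>3/4$, this holds for large $N$.

\emph{Case $p>1$.} Now $b\triangleq(1-\theta)/p<1/2$. Each of two camps has one leader and $N$ followers, and each camp has two states.
\begin{itemize}
\item Its main state has weight $1$. There its leader has share $1-N\eta$, and each follower of the other camp has share $\eta$.
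\item Its auxiliary state has weight $\eta$. There its leader has share $1-N\alpha\eta$, and each of its own followers has share $\alpha\eta$.
\end{itemize}
All other shares are zero. Fix $N$, and let first $\delta\to\infty$ and then $\eta\to0$. The product $S_{ij}b_{ij}$ tends to $b$ for a leader in either of her states. It tends to $1/p$ for a follower with share $\eta$, and to $0$ for a follower with share $\alpha\eta$. Let $\mathbf e_j$ denote the unit row vectors.

Consider a follower $k$ with leader $j$, and let $i$ be the auxiliary state of their camp. As $\alpha\to0$, the number $Q_iS_{ik}^{1/p}b_{ik}$ has exact order $\alpha^{1/p-1}$, so it tends to infinity. The numerator of row $k$ in \eqref{eq:G} is this number times $\mathbf e_k-(q_{ik'})_{k'}$, plus terms that stay bounded as $\alpha\to0$. After multiplication by a positive factor, row $k$ therefore tends to $\mathbf e_k-\mathbf e_j$ in the iterated limit.

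For a leader $j$, only her main state matters in the limit. Her row tends to
\[
(1-\lambda)\mathbf e_j+\frac\lambda N\sum_k\mathbf e_k,\qquad\lambda\triangleq\frac{(1-b)N}{N+1-\theta},
\]
where $k$ runs over the followers of the other camp. Eliminating the followers, we find that the limiting matrix has determinant
\[
\det\begin{pmatrix}1-\lambda&\lambda\\ \lambda&1-\lambda\end{pmatrix}=1-2\lambda.
\]
Since $b<1/2$, this is negative for large $N$.
\end{proof}

\begin{remark}
If $\delta_j\leq1$, condition \eqref{eq:cond} allows every $\theta_j\leq8/9$. The condition has the form of the Shisha--Mond bound \cite{SM} for the gap between the arithmetic and harmonic means of $1/b_j\in[\alpha_j,1/(1-\theta_j)]$. That bound suggested the choice of $d_j$.
\end{remark}

\section{The common belief case}\label{sec:common}

In this section $L_j=1$ for all $j$, so the game differs from that of \cite{WXZ} only through $p$. We show that multiplicity persists, and then decide when a large population removes it.

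\begin{theorem}[Multiplicity with two agents]\label{th:two}
For every $p>0$ there is a two-agent game with common beliefs and at least three Nash equilibria. For $p=1$, one can prescribe $\theta_1=\theta_2=\theta$ for any $\theta\in(4/5,1)$.
\end{theorem}

\begin{proof}
Use \eqref{eq:camps} with $N=1$, so that $S$ is strictly positive. Give both agents the type $(\delta,1)$ with $\delta>\max(1,1/p)$. As $\eta\to0$, we have $b_{11}\sim\eta/p$ and $b_{12}\to\delta$. So $q_{11}$ and $G_{11}$ tend to $1/(1+p\delta)$. By symmetry, and since the rows of $G$ sum to one,
\[
\det G=2G_{11}-1\to\frac{1-p\delta}{1+p\delta}<0.
\]
Fix a small $\eta$ and lower $\theta_2$ slightly. Then $a_2\neq a_1$, and Lemma \ref{lem:real}(ii) applies.

For $p=1$ and $\theta\in(4/5,1)$, inequality \eqref{eq:N} holds with $N=1$. In that example, change $\delta_2$ slightly to obtain $a_2\neq a_1$.
\end{proof}

\begin{theorem}[Large populations]\label{th:large}
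Let beliefs be common.
\begin{enumerate}[(i)]
\item Let $p=1$. For every market and every $R\geq1$ there is $\varepsilon>0$ with the following property. If $\delta_j\in[1/R,R]$ and $x_j\leq\varepsilon\sum_kx_k$ for all $j$, then the Nash equilibrium is unique, for all weights $\theta_j\in[0,1]$.
\item Let $p>0$ and $p\neq1$. There are a market, three types and $R\geq1$ with the following property. For every large $N$, the game with $N$ agents of each type has at least three Nash equilibria for some $x\in[1/R,R]^{3N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $K\leq1+2R$ and $|h|\leq R|\log H_T|$. By \eqref{eq:bounded}, every equilibrium satisfies
\[
|\xi-\log x|\leq K|h|+C_0\leq\Lambda\triangleq c\,(1+|\log H_T|),
\]
where $c$ depends only on $R$ and the market. Hence, for $\varepsilon<1$,
\[
\chi_j\leq\frac{s_j}{1-s_j}=\frac{e^{\xi_j}}{\sum_{k\neq j}e^{\xi_k}}\leq\frac{\varepsilon e^{2\Lambda}}{1-\varepsilon},\qquad
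\BE^j[\chi_j]\leq\frac\varepsilon{1-\varepsilon}\BE\big[H_Te^{3\Lambda}\big].
\]
For small $\varepsilon$, \eqref{eq:four} holds with $d_j=0$. Apply Lemmas \ref{lem:arith} and \ref{lem:index}(i).

(ii) \emph{Step 1: the shares.} Put $t=1/p\neq1$. For a matrix $S$, let $S^{(t)}$ be its entrywise $t$th power. Consider the matrix with rows
\[
S_1=(\tfrac34-\eta,\tfrac14,\eta),\qquad S_2=(\tfrac38,\tfrac12,\tfrac18),\qquad S_3=(\eta,\tfrac34,\tfrac14-\eta).
\]
It is singular, because $S_2=(S_1+S_3)/2$. As $\eta\to0$,
\[
\det S^{(t)}\to(\tfrac3{32})^t\big(1-(\tfrac34)^t-(\tfrac14)^t\big)\neq0.
\]
With $\ell=\log(1/\eta)$, the cross product $\nu\triangleq(\log S_1-\log S_2)\times(\log S_3-\log S_2)$ equals
\[
\big(\ell\log\tfrac32+O(1),\ \ell^2+O(\ell),\ -\ell\log2+O(1)\big).
\]
Fix $\eta$ so small that $\det S^{(t)}\neq0$ and $\nu_1,\nu_2>0>\nu_3$. Now move $S_2$ slightly within the simplex, to the appropriate side of the line through $S_1$ and $S_3$. These signs persist, and we obtain
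\begin{equation}\label{eq:opposite}
\det S\cdot\det S^{(t)}<0.
\end{equation}

\emph{Step 2: the types and the market.} For small $\varepsilon>0$, set
\[
(a_1,a_2,a_3)=(2,4,3),\qquad(\delta_1,\delta_2,\delta_3)=\varepsilon\Big(\frac1{\nu_1},\frac1{\nu_2},-\frac2{\nu_3}\Big),\qquad
\theta_j=\frac{1-a_j\delta_j}{1-\delta_j}\in(0,1).
\]
This agrees with the definition of $a_j$. Let $G^\varepsilon$ be the $3\times3$ matrix \eqref{eq:G} with $Q_i=1$ and with $b_{ij}$ replaced by $a_j\delta_j$, also inside $q_{ik}$. As $\varepsilon\to0$, it tends to $D_1(S^{(t)})^\top D_2SD_3$ for positive diagonal matrices $D_1,D_2,D_3$. By \eqref{eq:opposite} we can fix $\varepsilon$ with $\det G^\varepsilon<0$.

Put $w_{ij}=t\log(3S_{ij})$ and $l_j=\alpha_jw_{1j}$. By the choice of $\delta_j$, each vector $\big((w_{ij}-w_{1j})/\delta_j\big)_j$ is orthogonal to $(1,1,-2)$. It is therefore a linear combination of $(1,1,1)$ and $(a_1,a_2,a_3)$. Equivalently, there are $m_i\in\BR$ and $H_i>0$ with
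\begin{equation}\label{eq:limit}
m_i+\alpha_jw_{ij}=l_j-a_j^{-1}\log H_i,\qquad1\leq i,j\leq3.
\end{equation}
Take the market of Lemma \ref{lem:real}(i) with these $H_i$ and with $P_i$ proportional to $e^{-m_i}/H_i$.

\emph{Step 3: the game with $3N$ agents.} Let $l^N\in\BR^{3N}$ assign $l_j$ to each agent of type $j$. As $N\to\infty$, $g_j(w)\to\alpha_jw$ locally uniformly. On vectors that are constant on each type, $m$ does not depend on $N$. So the strictly monotone scalar equation in the proof of Lemma \ref{lem:static} has a strictly monotone limit, and its root converges. By \eqref{eq:limit}, on $A_i$ the components of $\Xi(l^N+h)$ of type $j$ tend to $m_i+w_{ij}$. In particular $B(l^N)$ stays bounded, the individual shares are $O(1/N)$, and $b_j\to a_j\delta_j$.

By \eqref{eq:DB}, every nonzero vector that is supported on one type and sums to zero is an eigenvector of $DB(l^N)$ with a positive eigenvalue. The vectors that are constant on each type form a complementary invariant subspace. On it, $DB(l^N)$ acts by a $3\times3$ matrix that tends to $G^\varepsilon$. Hence $\det DB(l^N)<0$ for large $N$, and Lemma \ref{lem:index}(ii) completes the proof.
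\end{proof}

\section{Concluding remarks}\label{sec:concl}

The geometric mean is the endpoint of the range $p\geq0$ in which the CRRA game always has an equilibrium. It is also the only power mean in that range for which the equilibrium is always unique. The threshold $\theta^*(p)$ is discontinuous at two points. At $p=0$ the reason is that the first-order conditions are linear. At $p=1$ it is the cancellation in Lemma \ref{lem:arith}.

We have not determined the best threshold when beliefs are required to be common and $p>0$. It is at least $\theta^*(p)$, and for the arithmetic mean Theorems \ref{th:threshold} and \ref{th:two} place it in $[3/4,4/5]$. Our proofs also rely on market completeness, and they do not cover incomplete markets or portfolio constraints.

\appendix

\section{A BMO estimate for a quadratic BSDE with unbounded terminal value}
\renewcommand*{\thetheorem}{A.\arabic{theorem}}

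\begin{lemma}\label{lem:BMO}
Let $\zeta_1,\dots,\zeta_d\in\mathcal L$, let $f:\BR^d\to\BR$ be Lipschitz, and let $\zeta$ be a random variable such that $\zeta-f(\zeta_1,\dots,\zeta_d)$ is bounded. Put $Y(t)=\log\BE[e^\zeta|\CF_t]$ and write $\dd Y=-\frac12Z^2\dd t+Z\dd W$. Then $Z\in\Lbmo$.
\end{lemma}

\begin{proof}
Let $\nu_i$ be a bounded integrand for $\zeta_i$ as in the definition of $\mathcal L$. For a stopping time $\tau\leq T$, put $\zeta^\tau=f(\int_0^\tau\nu_1\dd W,\dots,\int_0^\tau\nu_d\dd W)$. Then
\[
|\zeta-\zeta^\tau|\leq c+c\sum_i\Big|\int_\tau^T\nu_i\dd W\Big|
\]
for a constant $c$. Hence $\BE[e^{|\zeta-\zeta^\tau|}|\CF_\tau]\leq C$, with $C$ independent of $\tau$. It follows that $Y(\tau)\leq\zeta^\tau+\log C$ and, by Jensen's inequality, that $\BE[\zeta|\CF_\tau]\geq\zeta^\tau-\log C$.

Let $\tau_k=\inf\{t\geq\tau:\int_\tau^tZ^2\dd s\geq k\}\wedge T$. Jensen's inequality also gives $Y(\tau_k)\geq\BE[\zeta|\CF_{\tau_k}]$. Therefore
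\[
\frac12\BE\Big[\int_\tau^{\tau_k}Z^2\dd s\,\Big|\,\CF_\tau\Big]=\BE\big[Y(\tau)-Y(\tau_k)\,\big|\,\CF_\tau\big]\leq Y(\tau)-\BE[\zeta|\CF_\tau]\leq2\log C.
\]
Let $k\to\infty$ and use monotone convergence.
\end{proof}

\end{document}
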